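\documentclass[11pt,a4paper,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[square,numbers]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\lmin}{l_{\min}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathbf{e}}

\begin{document}

\title{Convergence of Derivative-Free Schemes with Distance-Convex Duality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dual scheme evaluates a noisy function of $n$ variables once per iteration and estimates its gradient from the last $n+1$ iterates. The next iterate minimizes a model under a duality constraint that keeps these points well poised, and it is always accepted. Marchetti and Bonvin left open whether such a scheme converges. We prove that it does, in every dimension, for their constraint built from the radial and l-min bounds and held at a constant level. For an unconstrained objective that is bounded below, has an $L$-Lipschitz gradient and is measured with error at most $\delta$, the forward-difference level gives a long-run average gradient norm of at most $\mathrm{poly}(n)\sqrt{L\delta}$. The reason is that the constraint is convex in the squared distances from the new point to the retained points. The proof applies to all constraints with this property that admit the discarded point and bound the diameter and width of the sample simplex. If $\kappa$ is the ratio of these two bounds, relative gradient errors of order $1/(n\kappa^2)$ are tolerated, and this order is optimal for the class when $n\ge4$ and $\kappa\ge36\sqrt n$. Without the convexity property, the scheme can circle forever with arbitrarily small relative gradient errors. We also give a modified scheme for problems with inequality constraints.
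\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

When each function value requires an experiment on a plant, it is attractive to estimate gradients from the operating points that the optimizer has already visited. The last $n+1$ points in $\R^n$ determine a simplex gradient, provided that they are well poised. Each new point must then serve two purposes: it should lower the cost, and it should leave a good simplex for the next estimate.

Dual schemes meet the second requirement by adding a \emph{duality constraint} to the model-based optimization problem. Brdy\'s and Tatjewski \cite{BT94} introduced the idea with a bound on a condition number. In dual modifier adaptation (MA), Marchetti, Chachuat and Bonvin \cite{MCB10} constrain the quantity
\begin{equation}
 E(\cU)=L\,r(\cU)+\frac{2\delta}{\lmin(\cU)}, \label{eq:E}
\end{equation}
where $r(\cU)$ is the circumradius of the sample simplex, $\lmin(\cU)$ is its width, $L$ is a gradient Lipschitz constant and $\delta$ bounds the noise. The two terms are called the \emph{radial bound} and the \emph{l-min bound}. Marchetti and Bonvin \cite{MB25} recently analyzed these bounds and used them in a derivative-free optimization (DFO) algorithm. They name as open problems a guarantee of convergence to a neighborhood of the solution and an extension to constrained problems.

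The closest earlier analysis that we know of is that of Tadej and Tatjewski \cite{TT01}, who derive convergence conditions for a simplified version of the condition-number scheme. We know of no convergence theorem for the scheme based on \eqref{eq:E}. Other methods that change one sample point at a time are better understood. These include interpolation-based trust-region methods \cite{CSV09,ST10}, which now have evaluation bounds of order $n^2\eps^{-2}$ or better \cite{CS25,CSS26}, and the regular simplex search of Spendley, Hext and Himsworth \cite{SHH62,CHW25}. Their analyses rely on a test for decrease and on the freedom to choose which point to discard.

A dual scheme has neither. It always discards the oldest point and always accepts the new one. Moreover, the duality constraint excludes a neighborhood of the current iterate, so the scheme is sometimes forced uphill even when its model is exact. It is therefore not clear that it makes progress even on a linear function.

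In this paper, we identify the property that makes it progress. The feasible set of \eqref{eq:E} is convex when the new point is described by its squared distances to the retained points (Theorem~\ref{th:convex}). We call such sets \emph{distance convex}. For any distance-convex constraint that admits the discarded point and controls the size and width of the simplex, we prove a descent inequality over $n+1$ consecutive iterations (Theorem~\ref{th:main}). This gives convergence to a neighborhood of stationarity for the algorithm of \cite{MB25} with constraint \eqref{eq:E} at a constant level, and for unconstrained, unfiltered dual MA with any plant model whose gradient is $L$-Lipschitz (Corollary~\ref{cor:radial}). No acceptance test, geometry step or penalty is added.

We also determine how accurate the gradient has to be. Gradient descent tolerates any fixed relative error below one. Over the class of distance-convex dual schemes, the tolerance has exact order $1/(n\kappa^2)$, where $\kappa$ is the ratio of the diameter bound to the width bound, $n\ge4$ and $\kappa\ge36\sqrt n$ (Theorems~\ref{th:main} and~\ref{th:sharp}).

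Three limitations should be noted. First, the sharpness result concerns the whole class. For the particular constraint \eqref{eq:E} our powers of $n$ are large, and we do not claim that they are optimal. Second, the variable level used in Algorithm~1a of \cite{MB25} can make the subproblem infeasible, so we cover that rule only after clipping it. Third, Algorithm~1b of \cite{MB25} does not bound the size of the simplex and is not covered.

Section~\ref{sec:prelim} describes the scheme and the assumptions. Section~\ref{sec:convex} establishes distance convexity, and Section~\ref{sec:conv} proves convergence. Section~\ref{sec:limits} examines the necessity of the hypotheses. Section~\ref{sec:constr} treats inequality constraints, and Section~\ref{sec:concl} concludes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

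Throughout, $n\ge2$ and $N=n+1$. Norms are Euclidean, $\ee_j$ is the $j$th unit vector, and $a^+=\max\{a,0\}$. A set $\cU$ of $N$ points in $\R^n$ is \emph{poised} if it is affinely independent. For $v\in\cU$, the barycentric coordinate $\ell_v$ is the affine function equal to $1$ at $v$ and to $0$ at the other points. For $S\subset\cU$ we write $\ell_S=\sum_{v\in S}\ell_v$.

As in \cite{MCB10,MB25}, $\lmin(\cU)$ is the least distance between the affine hulls of two complementary nonempty subsets of $\cU$. For $S$ and its complement this distance is $1/\|\nabla\ell_S\|$, so
\begin{equation}
 \frac1{\lmin(\cU)}=\max_{S\subset\cU}\|\nabla\ell_S\|. \label{eq:lmin}
\end{equation}

\subsection{The Dual Scheme}

At iteration $k\ge0$, the \emph{window} is the poised set $\cU_k=\{u_{k-n},\dots,u_k\}$. The \emph{retained points} $\cR_k=\{u_{k-n+1},\dots,u_k\}$ span a hyperplane $\cH_k$. The mirror image of a point $u$ in this hyperplane is denoted $\bar u$. Given a model $m_k$ and a feasible set $\cC_k\subset\R^n\setminus\cH_k$, the scheme takes
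\begin{equation}
 u_{k+1}\in\arg\min\{m_k(u):u\in\cC_k\}, \label{eq:scheme}
\end{equation}
measures the objective at $u_{k+1}$, and discards $u_{k-n}$. Ties may be broken arbitrarily. Our convergence proofs use only that $u_{k+1}$ is a local minimizer with $m_k(u_{k+1})\le m_k(\bar u_{k+1})$.

The feasible set of \cite{MCB10,MB25} at \emph{level} $E_k$ is
\begin{equation}
 \cC_k=\{u\notin\cH_k:\ E(\cR_k\cup\{u\})\le E_k\}. \label{eq:C}
\end{equation}
The algorithm of \cite{MB25} starts from a forward finite-difference (FFD) window with step $2\sqrt{\delta/L}$. For this window, $E(\cU_0)=E^\star:=2\sqrt{nL\delta}$.

Let $g_k$ be the simplex gradient, that is, the gradient of the affine interpolant of the measurements on $\cU_k$. The usual models add an affine correction to a nominal function $\mu$, which we assume to have an $L$-Lipschitz gradient. The correction is chosen in one of two ways:
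\begin{itemize}
\item[(M1)] $m_k$ interpolates the measurements on $\cU_k$. With $\mu(u)=\frac L2\|u\|^2$, this is the model used in \cite{MB25}.
\item[(M2)] $\nabla m_k(u_k)=g_k$. This is MA without filtering, where $\mu$ is the plant model.
\end{itemize}

\subsection{Assumptions and Definitions}

\begin{Assumption}[Objective and noise]\label{as:f}
The function $f:\R^n\to\R$ has an $L$-Lipschitz gradient, $L>0$, and $f_*=\inf f$ is finite. Each measurement differs from the value of $f$ by at most $\delta$.
\end{Assumption}

\begin{Definition}[Distance convexity]
Let $\cR$ consist of $n$ points spanning a hyperplane $\cH$. A set $\cC\subset\R^n\setminus\cH$ is \emph{distance convex} relative to $\cR$ if there is a convex set $\mathcal B\subset\R^n$ such that
\[
 \cC=\bigl\{u\in\R^n:\ (\|u-v\|^2)_{v\in\cR}\in\mathcal B\bigr\}.
\]
\end{Definition}

\begin{Assumption}[Duality constraint]\label{as:C}
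For every $k\ge0$, the set $\cC_k$ is distance convex relative to $\cR_k$ and contains $u_{k-n}$. There are constants $D,w>0$ such that $\operatorname{diam}\cU_k\le D$ and $\lmin(\cU_k)\ge w$ for every $k\ge0$.
\end{Assumption}

We write
\[
 \kappa=D/w\ge1,\qquad K=N\kappa^2 .
\]

\begin{Assumption}[Models]\label{as:m}
Each $m_k$ has an $L$-Lipschitz gradient, and there are $e,\theta\ge0$ such that
\[
 \|\nabla m_k(u_k)-\nabla f(u_k)\|\le e+\theta\|\nabla f(u_k)\|,\qquad k\ge0 .
\]
\end{Assumption}

\subsection{Implications for the Gradient Error}

The following lemma applies the l-min bound of \cite{MCB10,MB25} to the noise and the Taylor remainder together.

\begin{Lemma}\label{lem:err}
Let Assumption~\ref{as:f} hold, and let all windows have diameter at most $D$ and $\lmin\ge w$. Then $\|g_k-\nabla f(u_k)\|\le(2\delta+LD^2)/w$. Models (M1) and (M2) satisfy Assumption~\ref{as:m} with $\theta=0$ and $e=2(\delta+LD^2)/w$.
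\end{Lemma}

\begin{proof}
The norm of the gradient of an affine function is a convex function of its values on $\cU_k$. Over values in $[0,1]$ it is therefore largest for some $\ell_S$. By \eqref{eq:lmin}, an affine function whose values on $\cU_k$ lie in an interval of length $\omega$ has gradient norm at most $\omega/w$.

Apply this to the affine interpolant minus the tangent of $f$ at $u_k$. Its values on $\cU_k$ are at most $\delta+LD^2/2$ in absolute value, which proves the first claim and the claim for (M2). In (M1), $g_k$ is also the noise-free simplex gradient of $m_k$. The same argument then gives $\|g_k-\nabla m_k(u_k)\|\le LD^2/w$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Convexity of Duality Constraints}\label{sec:convex}

Fix the retained points $\cR$ and their hyperplane $\cH$. Put the origin at the circumcenter of $\cR$ within $\cH$. Write $u=(x,y)\in\R^{n-1}\times\R$ in orthonormal coordinates with $\cH=\{y=0\}$, and let $s=\|x\|^2+y^2$. For $v\in\cR$,
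\[
 \|u-v\|^2=s-2x\cdot v+\|v\|^2 .
\]
Since $\cR$ is affinely independent, these $n$ squared distances are related to $(x,s)$ by an affine bijection. Each open half-space bounded by $\cH$ corresponds one-to-one to the convex set $\Pi=\{(x,s):s>\|x\|^2\}$. Hence $\cC$ is distance convex if and only if it is symmetric about $\cH$ and its image in $\Pi$ is convex.

The use of squared edge lengths as convex coordinates for simplices is classical \cite{Sch35,Riv03}. Segments in $\Pi$ are the geodesics of the half-space model of hyperbolic geometry, and the parameter $\phi$ in the next proof is hyperbolic arc length. The proofs do not use these facts.

\subsection{The Radial and L-min Bounds}

\begin{Theorem}\label{th:convex}
For all $L,\delta\ge0$ and every level, the set \eqref{eq:C} is distance convex.
\end{Theorem}

\begin{proof}
The set is symmetric about $\cH$, so let $y>0$. Let $\rho$ be the circumradius of $\cR$. The circumcenter of $\cR\cup\{u\}$ is $(0,c)$, where $\rho^2+c^2=\|x\|^2+(y-c)^2$. Therefore
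\[
 r=\sqrt{\rho^2+\Bigl(\frac{s-\rho^2}{2y}\Bigr)^2}.
\]
Complementary sets give the same norm in \eqref{eq:lmin}, so we may take $S\subset\cR$. Let $\lambda_S$ be the affine function on $\cH$ that equals $1$ on $S$ and $0$ on $\cR\setminus S$. Then $\ell_S(x',y')=\lambda_S(x')-\lambda_S(x)\,y'/y$, and
\[
 \frac1{\lmin}=\max_{S\subset\cR}\sqrt{\|\nabla\lambda_S\|^2+\Bigl(\frac{\lambda_S(x)}{y}\Bigr)^2}.
\]
Each square root has the form $\sqrt{c_0^2+(A/y)^2}$, with $c_0$ constant and $A$ affine in $(x,s)$.

Take a nondegenerate segment in $\Pi$, parametrized by $\tau\in[0,1]$. Along it, $y^2=s-\|x\|^2$ is a positive, concave, nonconstant polynomial in $\tau$ of degree at most two. Thus $y^2=b_1b_2$, where $b_1$ and $b_2$ are linearly independent affine functions of $\tau$ that are positive on $[0,1]$. Indeed, in degree two there is a root on each side of $[0,1]$, and in degree one we take $b_2=1$.

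The parameter $\phi=\frac12\log(b_1/b_2)$ is strictly monotone in $\tau$. Writing $A=c_1b_1+c_2b_2$ gives
\[
 A/y=c_1\exp(\phi)+c_2\exp(-\phi).
\]
This function equals its own second derivative, so its absolute value is convex in $\phi$. Each square root above is therefore convex in $\phi$, and so is $E$. Consequently, $E$ is at most the larger of its two endpoint values along the whole segment.
\end{proof}

\begin{Remark}[Other constraints]
The constraint ``$\operatorname{diam}\le D$ and $\lmin\ge w$'' is also distance convex. So is any convex constraint on the Gram matrix of the edges at a vertex that enforces poisedness, because this matrix is affine in the squared distances. An example is the condition-number constraint of \cite{BT94}. That constraint depends on the reference vertex, however, so it need not admit the discarded point as Assumption~\ref{as:C} requires.
\end{Remark}

\subsection{The Subproblem}

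In \cite{MB25}, a nonlinear program is solved on each side of $\cH_k$. For the model used there, one convex program suffices.

\begin{Corollary}\label{cor:sub}
Let $\cC$ be distance convex and let $m(u)=\frac M2\|u\|^2+b\cdot u$ with $M\ge0$. Write $b=(b_x,b_y)$ and orient the $y$ axis so that $b_y\le0$. Then minimizing $m$ over $\cC\cap\{y>0\}$ is a convex problem in $(x,s)$, and each of its local solutions minimizes $m$ over all of $\cC$.
\end{Corollary}

\begin{proof}
For $y>0$ we have $m=\frac M2s+b_x\cdot x+b_y\sqrt{s-\|x\|^2}$, which is convex on $\Pi$. Also, $m(x,-y)\ge m(x,y)$.
\end{proof}

For general models we use the following optimality conditions.

\begin{Lemma}\label{lem:step}
Let $\cC$ be distance convex and let $m$ have an $L$-Lipschitz gradient. Let $p$ be a local minimizer of $m$ on $\cC$ with $m(p)\le m(\bar p)$. Put $\gamma=\nabla m(p)$ and $\alpha=L-\gamma\cdot\nabla\ell_p$, where $\ell_p$ refers to $\cR\cup\{p\}$. Then
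\begin{equation}
 \alpha\ge0,\qquad \gamma\cdot(q-p)\ge\tfrac12(\alpha-L)\|q-p\|^2\quad\text{for all }q\in\cC . \label{eq:step}
\end{equation}
\end{Lemma}

\begin{proof}
Write $p=(x,y)$ with $y>0$, so that $\nabla\ell_p=(0,1/y)$. From
\[
 0\le m(\bar p)-m(p)\le-2y\gamma_y+2Ly^2=2y^2\alpha
\]
we get $\alpha\ge0$.

Let $q=(x',y')$, with $y'$ of either sign. The segment in $\Pi$ between the images of $p$ and $q$ corresponds to the curve
\[
 u(\tau)=\Bigl(x+\tau(x'-x),\ \sqrt{(1-\tau)y^2+\tau y'^2+\tau(1-\tau)\|x'-x\|^2}\Bigr),
\]
which lies in $\cC$ and starts at $p$. Differentiation gives
\begin{equation}
 u'(0)=(q-p)+\tfrac12\|q-p\|^2\,\nabla\ell_p . \label{eq:tangent}
\end{equation}
Local optimality implies $\gamma\cdot u'(0)\ge0$, which is the second inequality.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Convergence of the Dual Scheme}\label{sec:conv}

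\subsection{Progress over One Sweep}

A \emph{sweep} consists of $N$ consecutive iterations, so it replaces each vertex once. To see why a sweep makes progress, suppose that the model is linear with gradient $G$, and give each vertex $v$ the weight $-G\cdot\nabla\ell_v$. The weights sum to zero, so some are negative. A newly placed vertex has nonnegative weight, since otherwise its mirror image would be better. The weights must therefore change during a sweep. They change only when a vertex with nonzero weight moves, and by \eqref{eq:step} such a move lowers the model. The next lemma makes this argument quantitative and allows for errors.

\begin{Lemma}\label{lem:sweep}
Let Assumption~\ref{as:C} hold and let the models have $L$-Lipschitz gradients. Fix $k\ge0$ and, for $t=1,\dots,N$, put
\[
 q_t=u_{k+t-N},\qquad p_t=u_{k+t},\qquad \gamma_t=\nabla m_{k+t-1}(p_t).
\]
Suppose that $G\in\R^n$ and $\eta\ge LD$ satisfy $\|\gamma_t-G\|\le\eta$ for all $t$. Then
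\begin{equation}
 \sum_{t=1}^NG\cdot(q_t-p_t)\ \ge\ \frac{w^2}{2D}\|G\|-10N\eta D. \label{eq:sweep}
\end{equation}
\end{Lemma}

\begin{proof}
For $t=0,\dots,N$, let vertex $j$ of $\cU_{k+t}$ be $p_j$ if $j\le t$ and $q_j$ otherwise. Denote its barycentric coordinate by $\ell_j^t$, and define
\[
 a_j^t=-G\cdot\nabla\ell_j^t,\qquad \alpha_t=L-\gamma_t\cdot\nabla\ell_t^t,\qquad \tau_t=\frac{\|p_t-q_t\|}{w},\qquad \beta=\frac{2\eta}{w}.
\]
Both $p_t$ and $q_t$ lie within $D$ of $u_{k+t-1}$, so $\tau_t\le2\kappa$. By Lemma~\ref{lem:step}, \eqref{eq:lmin} and $L\le\eta/D\le\eta/w$,
\begin{equation}
 \alpha_t\ge0,\qquad |\alpha_t-a_t^t|\le\beta . \label{eq:alpha}
\end{equation}
We proceed in four steps.

\textbf{1. Initial weights.} Differentiating the identities $\sum_j\ell_j^0(u)=1$ and $\sum_j\ell_j^0(u)q_j=u$ in the direction $-G$ gives $\sum_ja_j^0=0$ and $\sum_ja_j^0q_j=-G$. Let
\[
 \nu=\sum_j(a_j^0)^+=\sum_j(-a_j^0)^+ .
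\]
Then $-G$ is $\nu$ times the difference of two points of $\operatorname{conv}\cU_k$. Hence $\nu\ge\|G\|/D$.

\textbf{2. Change of the weights.} When $p_t$ replaces $q_t$, we have
\[
 \ell_j^t=\ell_j^{t-1}-\bigl(\nabla\ell_j^{t-1}\cdot(p_t-q_t)\bigr)\,\ell_t^t ,
\]
because the two sides agree at $p_t$ and at the retained points. Thus
\[
 a_j^t-a_j^{t-1}=-a_t^t\,\nabla\ell_j^{t-1}\cdot(p_t-q_t).
\]
Sum over those $j$ for which this difference is positive, and apply \eqref{eq:lmin}. This gives $\sum_j(a_j^t-a_j^{t-1})^+\le|a_t^t|\tau_t$. With $X=\sum_t\alpha_t\tau_t$, it follows from \eqref{eq:alpha} that
\begin{equation}
 \sum_{t=1}^N\sum_{j=1}^N(a_j^t-a_j^{t-1})^+\le X+2N\beta\kappa . \label{eq:var}
\end{equation}

\textbf{3. Weighted movement.} For each $j$,
\[
 \alpha_j\le\beta+a_j^j\le\beta+a_j^0+\sum_t(a_j^t-a_j^{t-1})^+ .
\]
Put $B=3N\beta\kappa$. By \eqref{eq:var}, every $J\subset\{1,\dots,N\}$ satisfies
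\[
 0\le\sum_{j\in J}\alpha_j\le\sum_{j\in J}a_j^0+X+B .
\]
Taking all indices gives $\sum_t\alpha_t\le X+B$. Taking $J=\{j:a_j^0<0\}$ gives $\nu\le X+B$. Since $\tau^2\ge2\tau-1$ and $\alpha_t\ge0$,
\begin{equation}
 \sum_t\alpha_t\tau_t^2\ \ge\ 2X-\sum_t\alpha_t\ \ge\ X-B\ \ge\ \frac{\|G\|}{D}-2B. \label{eq:move}
\end{equation}

\textbf{4. Decrease.} The point $q_t$ was feasible when $p_t$ was chosen. Summing \eqref{eq:step} and using \eqref{eq:move},
\[
 \sum_t\gamma_t\cdot(q_t-p_t)\ge\frac{w^2}{2}\sum_t\alpha_t\tau_t^2-2NLD^2\ge\frac{w^2}{2D}\|G\|-w^2B-2N\eta D .
\]
Here $w^2B=6N\eta D$. Replacing each $\gamma_t$ by $G$ changes the left side by at most $2N\eta D$, which gives \eqref{eq:sweep}.
\end{proof}

\subsection{The Convergence Theorem}

Let $F_k=\frac1N\sum_{v\in\cU_k}f(v)$ be the mean of the true objective over the window.

\begin{Theorem}\label{th:main}
Let Assumptions~\ref{as:f}--\ref{as:m} hold with $\theta\le1/(44K)$, and put $\eps_0=44K(e+3LD)$. Then every run of \eqref{eq:scheme} has the following properties.
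\begin{itemize}
\item[(a)] For all $k\ge0$,
\[
 F_{k+N}\le F_k-\frac{D}{4K}\bigl(\|\nabla f(u_k)\|-\eps_0\bigr).
\]
\item[(b)] For all $k\ge0$ and $T\ge1$,
\[
 \frac1T\sum_{i=0}^{T-1}\|\nabla f(u_{k+iN})\|\le\eps_0+\frac{4K(F_k-f_*)}{DT}.
\]
\item[(c)] If $f$ is $\sigma$-strongly convex with minimizer $u^*$, then $\|u_k-u^*\|\le3\eps_0/\sigma$ for all sufficiently large $k$.
\end{itemize}
\end{Theorem}

\begin{proof}
(a) We use the notation of Lemma~\ref{lem:sweep} with $G=\nabla f(u_k)$. The point $u_{k+t-1}$ lies within $D$ of both $p_t$ and $u_k$. Therefore
\[
 \|\gamma_t-G\|\le LD+e+\theta(\|G\|+LD)+LD\le\eta:=e+3LD+\theta\|G\| .
\]
For $t<N$, both $p_t$ and $q_t$ lie within $D$ of $u_k$. For $t=N$, we have $q_N=u_k$ and $\|p_N-u_k\|\le2D$. In both cases, expansion about $u_k$ gives
\[
 f(p_t)-f(q_t)\le G\cdot(p_t-q_t)+2LD^2\le G\cdot(p_t-q_t)+\eta D .
\]
Averaging over $t$ and applying \eqref{eq:sweep},
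\[
 F_{k+N}-F_k\le-\frac{w^2}{2ND}\|G\|+11\eta D=-\frac D{2K}\bigl(\|G\|-22K\eta\bigr).
\]
The claim follows from $22K\eta\le\frac12(\eps_0+\|G\|)$.

(b) Sum (a) over $T$ sweeps and use $F_{k+TN}\ge f_*$.

(c) Note that $\sigma D\le LD\le\eps_0/132$. If $\|\nabla f(u_k)\|>2\eps_0$, then $F_{k+N}\le F_k-D\eps_0/(4K)$. Otherwise $f(u_k)-f_*\le2\eps_0^2/\sigma$. Since $\cU_{k+N}$ lies within $2D$ of $u_k$, we then have
\[
 F_{k+N}-f_*\le\frac{2\eps_0^2}{\sigma}+4\eps_0D+2LD^2\le\frac{3\eps_0^2}{\sigma}.
\]
The second case must occur in each residue class of $k$ modulo $N$, because $F_k\ge f_*$. From then on, both cases preserve the last bound. For all large $k$, some point of $\cU_k$ is therefore within $\sqrt6\,\eps_0/\sigma$ of $u^*$. Adding $D\le\eps_0/(132\sigma)$ proves (c).
\end{proof}

\begin{Remark}[Unbounded noise]
The proof of (a) uses Assumption~\ref{as:m} only during one sweep, and $\eps_0$ is affine in $e$. Hence $e$ may vary from sweep to sweep, and (b) holds with its average. This covers Gaussian noise, as used in the experiments of \cite{MB25}: in Lemma~\ref{lem:err}, replace $\delta$ by the largest measurement error on $\cU_k\cup\cU_{k+N}$.
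\end{Remark}

\subsection{Application to the Radial and L-min Bounds}

\begin{Corollary}\label{cor:radial}
Let Assumption~\ref{as:f} hold with $\delta>0$. Run \eqref{eq:scheme} with model (M1) or (M2) and the feasible sets \eqref{eq:C}, with levels satisfying
\begin{equation}
 E(\cU_k)\le E_k\le\bar E,\qquad k\ge0 . \label{eq:levels}
\end{equation}
Then every subproblem has a solution, and (a)--(c) of Theorem~\ref{th:main} hold with
\[
 D=\frac{2\bar E}{L},\qquad \kappa=\frac{\bar E^2}{L\delta},\qquad \eps_0=264N\kappa^3\bar E .
\]
Condition \eqref{eq:levels} holds automatically for any constant level $E_k=\bar E\ge E(\cU_0)$. In particular, for the FFD start and the constant level $E^\star$, we have $\eps_0=O(n^{9/2}\sqrt{L\delta})$, and an iterate with $\|\nabla f\|\le2\eps_0$ occurs within
\[
 O\bigl(n+n^8L(F_0-f_*)/\eps_0^2\bigr)
\]
evaluations. The implied constants are absolute.
\end{Corollary}

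\begin{proof}
Every window, and every set $\cR_k\cup\{u\}$ with $u\in\cC_k$, has $E\le\bar E$. It therefore has diameter at most $D=2\bar E/L$ and $\lmin\ge w=2\delta/\bar E$. Thus $\cC_k$ is bounded and stays at distance at least $w$ from $\cH_k$. By continuity of $E$, it is compact. It contains $u_{k-n}$ by \eqref{eq:levels}, and it is distance convex by Theorem~\ref{th:convex}. So the subproblem has a solution, and Assumption~\ref{as:C} holds.

Since $r\ge\lmin/2$, we have $\bar E\ge2\sqrt{L\delta}$, that is, $\kappa\ge4$. Lemma~\ref{lem:err} gives $\theta=0$ and $e+3LD=(7+4\kappa)\bar E\le6\kappa\bar E$. We enlarge $e$ to obtain equality and apply Theorem~\ref{th:main}.

A constant level satisfies \eqref{eq:levels} because $E(\cU_{k+1})\le E_k$. For $\bar E=E^\star$ we have $\kappa=4n$. The evaluation count follows from (b) with
\[
 T=\Bigl\lceil\frac{4K(F_0-f_*)}{D\eps_0}\Bigr\rceil+1=\Bigl\lceil\frac{528N^2\kappa^5L(F_0-f_*)}{\eps_0^2}\Bigr\rceil+1 .\qedhere
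\]
\end{proof}

\begin{Remark}[Dependence on the noise]
No method can improve on the order $\sqrt{L\delta}$. Let $x$ be the first coordinate of $u$. The functions $\delta\sin(x\sqrt{L/\delta})$ and $\delta\cos(x\sqrt{L/\delta})$ can both be measured as identically zero, while their gradient norms add up to at least $\sqrt{L\delta}$ at every point.
\end{Remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Necessity of the Hypotheses}\label{sec:limits}

Two of the constructions below use a linear objective and a bounded run. For any $L>0$, such an objective can be flattened far from the run so that Assumption~\ref{as:f} holds.

\subsection{Tolerance to Gradient Errors}

Theorem~\ref{th:main} asks for a relative gradient error of order $1/K$. We now show that this order cannot be improved.

\begin{Theorem}\label{th:sharp}
Let $n\ge4$ and $\kappa\ge36\sqrt n$. There is a run of \eqref{eq:scheme} on a linear function with $\|\nabla f\|=1$ that visits only finitely many points, satisfies Assumption~\ref{as:C} with $D/w=\kappa$, and uses linear models with
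\[
 \|\nabla m_k-\nabla f\|\le\frac{25000}{K},\qquad k\ge0 .
\]
\end{Theorem}

Since $L$ may be taken arbitrarily small here, both the bound on $\theta$ and the term $Ke$ in Theorem~\ref{th:main} are optimal up to absolute constants. In the construction, at most two vertices per sweep move down, while the other moving vertices slide sideways and gain a little height.

\begin{proof}
Put $\tau=18/\kappa\le1/(2\sqrt n)$ and $h=5\tau^2\le5/16$. Write points as $(\xi,\chi,\zeta)\in\R^{n-2}\times\R\times\R$, and let $f=\zeta$.

\textbf{1. The run.} Each window consists of the two \emph{anchors} $(0,\pm1,0)$ and $n-1$ consecutive \emph{upper points} $v_i$. The point $v_i$ replaces $v_{i'}$, where $i'=i-(n-1)$. After every $n-1$ such moves, each anchor is replaced by itself. Let $[i]\in\{0,\dots,n-3\}$ be the residue of $i$ modulo $n-2$, so that $[i']=[i-1]$. Set
\[
 v_i=\Bigl(\rho_i\ee_{c(i)},\ \chi_i,\ 1-h+\frac{h\,[i]}{n-3}\Bigr),\qquad
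 \rho_i=\begin{cases}2\tau,&[i]=0,\\ \tau,&[i]=n-3,\\ 1,&\text{otherwise.}\end{cases}
\]
The initial upper points $v_{-1},\dots,v_{n-3}$ have $\chi_i=1/4$, $c(-1)=1$, and $c(i)=i+1$ for $i\ge0$. For $i\ge n-2$, define
\[
 (c(i),\chi_i)=\begin{cases}(c(i-1),\ \chi_{i'}),&[i]=0,\\ (c(i'),\ -\chi_{i'}),&[i]\ne0.\end{cases}
\]
We call $c(i)$ the axis of $v_i$. Each window contains exactly one pair $(v_{j-1},v_j)$ with $[j]=0$. By induction, the two points of this pair share an axis, and every other axis carries exactly one upper point. Indeed, a move with $[i]=0$ discards the first point of the pair and creates the pair $(v_{i-1},v_i)$. Any other move replaces a point that is alone on its axis by a point on the same axis. For the pair we have
\begin{equation}
 2v_{j-1}-v_j=b+(1+h)\nabla f,\qquad b=(0,\ 2\chi_{j-1}-\chi_j,\ 0), \label{eq:pair}
\end{equation}
and $b$ lies strictly between the anchors.

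\textbf{2. Geometry of the windows.} All points have norm less than $3/2$, so we may take $D=3$. Let $A$ be an affine function with values in $[0,1]$ on a window. The anchors give $|\partial_\chi A|\le1/2$, and \eqref{eq:pair} gives $|\partial_\zeta A|\le2$. Comparing $A(v_i)$ with $A(0,\chi_i,0)\in[0,1]$ shows that the derivative of $A$ along axis $c(i)$ is at most $3/\rho_i$ in absolute value. At most two axes carry points with $\rho_i<1$. Hence
\[
 \|\nabla A\|^2\le18/\tau^2+9n\le36/\tau^2 .
\]
This bound shows that the window is poised. By \eqref{eq:lmin} we may take $w=\tau/6$, so that $D/w=\kappa$.

\textbf{3. Optimality of the moves.} For a move from $q$ to $p$, let $\cC_k$ correspond to the segment in $\Pi$ between the images of $p$ and $q$. This set is distance convex and contains $q$. There are three cases.

If $p=q$ is an anchor, then $\cC_k=\{q,\bar q\}$, and we take $m_k=f$. Applying $\ell_q$ to \eqref{eq:pair} gives $\nabla f\cdot\nabla\ell_q=-\ell_q(b)/(1+h)<0$. Thus $f(q)<f(\bar q)$.

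If $p=v_i$ with $[i]=0$, we again take $m_k=f$. In the new window, \eqref{eq:pair} gives $\nabla f\cdot\nabla\ell_p=-1/(1+h)$. So $p$ lies in the half-space of Corollary~\ref{cor:sub}. We have $f(q)-f(p)=h$ and $\|q-p\|^2=5\tau^2+h^2=h(1+h)$. By \eqref{eq:tangent}, the derivative of $f$ at $p$ along the segment is $h-h/2>0$. Hence $p$ is a minimizer by Corollary~\ref{cor:sub}.

If $p=v_i$ with $[i]\ne0$, then $\cH_k=\{\xi_{c(i)}=0\}$. Take
\[
 m_k=\zeta-\theta\operatorname{sign}(\chi_i)\,\chi,\qquad \theta=\frac{3h}{n-3}.
\]
This model does not depend on the coordinate normal to $\cH_k$, so it is affine along the segment. Since $m_k(q)-m_k(p)=\theta/2-h/(n-3)>0$, the point $p$ is a minimizer.

The gradient error is always at most $\theta=4860/((n-3)\kappa^2)$. As $N\le5(n-3)$, this is at most $25000/K$.
\end{proof}

\begin{Remark}[Range of $\kappa$]
Every simplex has $\kappa\ge\sqrt N/2$, so Theorem~\ref{th:sharp} covers the possible range of $\kappa$ up to a constant factor. To see this, average $\|\sum_v\pm\nabla\ell_v\|^2$ over all signs. The average is $\sum_v\|\nabla\ell_v\|^2\ge N/D^2$, and each term is at most $4/w^2$ by \eqref{eq:lmin}.
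\end{Remark}

\subsection{Examples}

Duality constraints have been designed to make the gradient estimate accurate. The first example shows that accuracy alone does not give convergence. It satisfies all hypotheses of Theorem~\ref{th:main} except distance convexity.

\begin{Example}[Circling with accurate gradients]\label{ex:crown}
Let $n=3$, fix $L,\delta>0$, and use model (M1) with $\mu=\frac L2\|u\|^2$. Let $f(u)=\Lambda\,\ee_3\cdot u$ with $\Lambda$ large. For $k\ge-3$, put
\[
 u_k=(\cos k,\ \sin k,\ 0)\ \text{ for even }k,\qquad u_k=(\tfrac12\cos k,\ \tfrac12\sin k,\ 2)\ \text{ for odd }k,
\]
and let the measurement error at $u_k$ be $2^{-k-3}\delta$. All windows of this sequence are congruent. We take as duality constraint that the next window be congruent to $\cU_0$, and we show that \eqref{eq:scheme} generates the sequence.

Three edges of a window have length $(21/4-\cos1)^{1/2}$. The others have lengths $(21/4-\cos3)^{1/2}$, $2\sin1$ and $\sin1$. These four numbers are distinct, the four faces are pairwise noncongruent, and the retained face is isosceles. Hence $\cC_k=\{q,p,\bar q,\bar p\}$, where $q=u_{k-3}$ and $p=u_{k+1}$.

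Project onto the plane that contains the vertical axis and $u_{k-1}$. For odd $k$, $\cH_k$ becomes the line through $(1,0)$ and $(\frac12\cos1,2)$, and both $p$ and $q$ become $(\cos2,0)$. For even $k$, the line passes through $(\frac12,2)$ and $(\cos1,0)$, and $p$ and $q$ become $(\frac12\cos2,2)$. Since $\cos1>\frac12$, the points $p$ and $q$ lie strictly below $\cH_k$ in both cases. Their mirror images are higher, by an amount that depends only on the parity of $k$. The difference $m_k-f$ is bounded on $\cC_k$ independently of $k$ and $\Lambda$. So the mirror images are never chosen when $\Lambda$ is large.

Finally, $p-q=c\,(u_k-u_{k-2})$ for some $c>0$, with $\|p\|=\|q\|$ and $\|u_k\|=\|u_{k-2}\|$. Therefore
\[
 m_k(p)-m_k(q)=c\,\bigl(m_k(u_k)-m_k(u_{k-2})\bigr)=c\,(2^{-k-3}-2^{-k-1})\,\delta<0 .
\]
Thus $p$ is the unique minimizer. The scheme circles forever with $F_k$ constant, although the relative gradient error tends to zero as $\Lambda\to\infty$.
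\end{Example}

Algorithm~1a of \cite{MB25} uses the level $E_k=\max\{\|g_k\|/4,E^\star\}$. Corollary~\ref{cor:radial} covers this rule once its value is clipped to the interval $[E(\cU_k),\bar E]$. The next example shows that some safeguard is needed.

\begin{Example}[An infeasible subproblem]
Let $n=2$, $L=1$, $\delta=1/4$, and let $f=\frac12\|u\|^2$ be measured exactly. The model of \cite{MB25} is then $m_k=f$, and $g_k$ is the circumcenter of $\cU_k$. Start from the FFD window $u_0=(-\frac12,100)$, $u_{-1}=u_0+\ee_1$, $u_{-2}=u_0+\ee_2$. The unclipped rule gives $E_0=25.125$.

The point $(0,51)$ is feasible, since it gives $r<24.51$ and $\lmin>0.99$. Hence $\|u_1\|\le51$ and $\|u_1-u_0\|\ge49$. It follows that $\|g_1\|\le51+25.125$, so $E_1<19.1$. But every triangle with vertices $u_0$ and $u_1$ has $r\ge24.5$. Thus $\cC_1$ is empty.
\end{Example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
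\section{Problems with Inequality Constraints}\label{sec:constr}

We now consider minimizing $f$ subject to finitely many constraints $c_i(u)\le0$. Dual MA adds models of the $c_i$ to the subproblem \eqref{eq:scheme}. This destroys the mirror symmetry of the feasible set, and convergence can fail.

\begin{Example}[Jamming on a linear program]\label{ex:jam}
Let $n=2$, $u=(\xi,\zeta)$, and use \eqref{eq:C} at the constant level $E^\star$, so that $D=8w$. Minimize $\zeta-\xi/20$ subject to $\zeta\ge0$ and a distant upper bound on $\xi$, with exact models. Let $y_0$ be the smaller root of $\frac23Ly+2\delta/y=E^\star$. Start from an equilateral triangle of altitude $y_0\ge w$ with its base on $\zeta=0$ and its apex above it. This triangle has $E=E^\star$.

In any triangle, $\lmin$ is the least altitude, which is at most three times the inradius. Euler's inequality then gives $r\ge\frac23\lmin$, with equality only for equilateral triangles. So every triangle with $E\le E^\star$ that is not congruent to the initial one has all altitudes greater than $y_0$. When a vertex $q$ is replaced, any candidate other than $q$ and $\bar q$ must therefore make both angles at the retained edge exceed $60^\circ$. Such a candidate lies in the open cone with apex $q$ spanned by the vectors $q-v$, $v\in\cR_k$, or in the mirror image of that cone.

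If $q$ is the top vertex, the cost increases along its cone, while $\bar q$ and the mirror cone violate $\zeta\ge0$. If $q$ is a base vertex, its cone violates $\zeta\ge0$, while $\bar q$ and the mirror cone have $\zeta\ge y_0$. Candidates lie within $2D$ of $q$, so these raise the cost by at least $y_0-D/10>0$. Hence every vertex is replaced by itself, however far away the solution is and however small $\delta>0$ is.
\end{Example}

The remedy is to impose the inequality constraints on a target, and only the duality constraint on the next point. For a penalty parameter $\rho>0$, let
\[
 P=\max_{i\ge0}\varphi_i,\qquad \varphi_0=f,\qquad \varphi_i=f+\rho\,c_i\quad(i\ge1).
\]
One experiment measures all the $\varphi_i$. Let $P_k$ be the maximum of the affine interpolants of their measured values on $\cU_k$. With $M=(108K)^2L$, the iteration is
\begin{equation}
 z_k=\arg\min_z\Bigl\{P_k(z)+\frac M2\|z-u_k\|^2\Bigr\},\qquad u_{k+1}\in\arg\min_{u\in\cC_k}\|u-z_k\| . \label{eq:proj}
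\end{equation}
The first problem is a convex quadratic program, and the second is covered by Corollary~\ref{cor:sub}.

\begin{Theorem}\label{th:constr}
Suppose that each $\varphi_i$ has an $L$-Lipschitz gradient and is measured with error at most $\delta$, that $P$ is bounded below, and that Assumption~\ref{as:C} holds for the iteration \eqref{eq:proj}. Put
\[
 \delta'=\delta+\frac{(2\delta+LD^2)^2}{2Lw^2},\qquad \eps_1=44K\bigl(2\sqrt{M\delta'}+3MD\bigr).
\]
\begin{itemize}
\item[(a)] For every $T\ge1$, one of $u_0,u_N,\dots,u_{(T-1)N}$ lies within $\eps/M$ of a point $z$ with $\operatorname{dist}(0,\partial P(z))\le\eps$, where
\[
 \eps=\eps_1+\frac{4K(\max_{\cU_0}P-\inf P)}{DT}.
\]
\item[(b)] Suppose also that $f$ is $\sigma$-strongly convex, that the $c_i$ are convex, and that the constrained minimizer $u^*$ has Lagrange multipliers whose sum is at most $\rho$. Then $\|u_k-u^*\|\le6\eps_1/\sigma$ for all sufficiently large $k$.
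\end{itemize}
For the FFD start and the sets \eqref{eq:C} at the constant level $E^\star$, $\eps_1\le\mathrm{poly}(n)\sqrt{L\delta}$.
\end{Theorem}

\begin{proof}
Following \cite{DP19,DD19}, we compare the step $z_k-u_k$ with the gradient of the Moreau envelope
\[
 \Phi(u)=\min_z\Bigl\{P(z)+\frac M2\|z-u\|^2\Bigr\}.
\]
The function $P+\frac L2\|\cdot\|^2$ is convex and $M\ge2L$. The following facts are then standard \cite{DD19,BW21}. The minimizer $\hat z(u)$ is unique, and $\nabla\Phi(u)=M(u-\hat z(u))\in\partial P(\hat z(u))$. This gradient is Lipschitz with constant $\max\{M,ML/(M-L)\}=M$. Also, $\Phi\le P$ and $\inf\Phi=\inf P$.

By Lemma~\ref{lem:err}, applied to each $\varphi_i$,
\[
 |P_k(z)-P(z)|\le\delta+\frac{2\delta+LD^2}{w}\|z-u_k\|+\frac L2\|z-u_k\|^2\le\delta'+L\|z-u_k\|^2 .
\]
Put $d=\|\hat z(u_k)-u_k\|$ and $b=\|z_k-\hat z(u_k)\|$. The problems defining $z_k$ and $\hat z(u_k)$ are strongly convex with moduli $M$ and $M-L$. Adding their quadratic growth inequalities gives
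\[
 (M-L/2)\,b^2\le2\delta'+Ld^2+L(d+b)^2\le2\delta'+3Ld^2+2Lb^2 .
\]
Since $M\ge5L$, we obtain $Mb^2\le4\delta'+6Ld^2$. As $Md=\|\nabla\Phi(u_k)\|$,
\[
 \|M(u_k-z_k)-\nabla\Phi(u_k)\|=Mb\le2\sqrt{M\delta'}+\sqrt{6L/M}\,\|\nabla\Phi(u_k)\| .
\]
Moreover, $\sqrt{6L/M}\le1/(44K)$. Thus \eqref{eq:proj} is the scheme \eqref{eq:scheme} for the objective $\Phi$ with the models $\frac M2\|u-z_k\|^2$. Theorem~\ref{th:main}, which uses the measurements only through Assumption~\ref{as:m}, applies with $M$ in place of $L$ and $e=2\sqrt{M\delta'}$. Its part (b) proves (a), with $z=\hat z(u_{iN})$.

Under the hypotheses of (b), $P$ is $\sigma$-strongly convex. It is at least the Lagrangian everywhere and equals it at $u^*$, so $u^*$ minimizes $P$. Then $\Phi$ has the same minimizer and is strongly convex with modulus $\sigma M/(\sigma+M)\ge\sigma/2$. Part (c) of Theorem~\ref{th:main} proves (b).

At level $E^\star$ we have $D=4\sqrt{n\delta/L}$ and $w=\sqrt{\delta/(nL)}$, which gives the last claim.
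\end{proof}

Theorem~\ref{th:constr} does not assert that the iterates satisfy the inequality constraints.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}\label{sec:concl}

For smooth unconstrained problems with bounded noise, the dual scheme based on the radial and l-min bounds at a constant level converges to a neighborhood of stationarity in every dimension. The guarantee concerns the average gradient norm in general, and all sufficiently late iterates when the objective is strongly convex. At the FFD level, the size of the neighborhood has the optimal order in the noise bound.

The duality constraint has two roles in this result. It keeps the gradient error bounded, which is what it was designed for. It is also convex in squared distances, which forces the simplex downhill over each sweep. Example~\ref{ex:crown} shows that the first property does not suffice. Over the class of constraints in Assumption~\ref{as:C}, the tolerable relative gradient error has exact order $1/(n\kappa^2)$ for $n\ge4$ and $\kappa\ge36\sqrt n$.

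Several questions remain open. The construction in Theorem~\ref{th:sharp} chooses both the feasible sets and the errors adversarially, so the fixed constraint \eqref{eq:C} with simplex gradients may allow much smaller powers of $n$. Convergence with the simplex bound of \cite{Mar13,MB25} is not settled by our argument. For plant applications, it would also be useful to have a version of \eqref{eq:proj} whose iterates are all feasible.

\end{document}
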